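\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{microtype}
\usepackage{tikz}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\down}{{\downarrow}}
\newcommand{\kn}{\text{\textcircled{k}}}
\newcommand{\re}{\text{\textcircled{r}}}
\newcommand{\Bk}{\mathcal{B}(\langle r\rangle,\kn)}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\ra}{\rightarrow}
\newcommand{\grid}{\mathit{grid}}
\newcommand{\marker}{\mathit{marker}}
\newcommand{\Tile}{\mathit{Tile}}
\newcommand{\Pat}{\mathit{Pat}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\pspace}{\textup{\textsc{PSpace}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Decidability Thresholds for a Very Simple\\ Modal Logic with Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

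\maketitle

\begin{abstract}
The logic $\Bk$ has no propositional symbols, a diamond that stores the current
state, and a test $\kn$ for stored states. Hoffmann proved it undecidable and
suggested keeping only the last $n$ visited states in memory. We show that
satisfiability is then \pspace-complete for $n\le 2$ and undecidable for
$n\ge 3$. Taking $\top$ as primitive, we also classify the fragments in which
$\kn$ occurs only at prescribed modal depths, for bounded and unbounded memory.
Finally, one occurrence of $\kn$ is decidable, while two are undecidable in the
original logic and for every $n\ge4$; for $n=3$, three are undecidable. The
same results hold for finite satisfiability.
\end{abstract}

\section{Binders and Their Decidable Fragments}

A formula of the basic modal logic cannot tell whether a walk in a graph has
come back to an earlier state. The down-arrow binder of Hybrid
Logics~\cite{goranko} adds this ability. For instance, $\down x.\di\di\di x$
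holds at the states that lie on a closed walk of length three.

The price is undecidability. Blackburn and Seligman~\cite{bs} proved it by means
of a \emph{spy point}, a state from which all relevant states can be inspected.
It persists with one relation and no ordinary propositional symbols~\cite{abm}.
It also persists with one relation and one variable, if propositional symbols
are available~\cite{marx}.

Decidability can be recovered by limiting what happens around the binder.
Ten Cate and Franceschet~\cite{tcf} forbid the nesting $\bx\down\bx$. Gor\'in
and Schr\"oder~\cite{gs} allow a single variable and count the modalities between
its binding and its use: two modalities give a decidable logic, and three do not.

\section{Memory Logics and Forgetting}

Memory logics~\cite{affm} replace variables by a set of states. The operator
$\re$ adds the current state to this set, and $\kn$ tests membership. These
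logics have been used to prove relation-changing logics
undecidable~\cite{afhm}, and they are close to the modal logic of the poison
game~\cite{gr}.

Our starting point is the logic $\Bk$ of Hoffmann~\cite{hoffmann}. It has no
propositional symbols and no control over what is stored, since every modal step
stores the state it leaves. Hoffmann showed that its satisfiability problem is
undecidable. He left open how to combine this with a bound on the number of
stored states, in the manner of~\cite{marx}, and proposed remembering the last
$n$ visited states.

We settle the decidability of this proposal for every $n$, and we sharpen the
theorem for the original logic, which is the case $n=\infty$. With $\top$ as a
primitive symbol, we prove the following for both satisfiability and finite
satisfiability (Theorem~\ref{thm:main}).
\begin{itemize}
\item Suppose that $\kn$ may occur only at modal depths in a set $L$ of positive
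integers. The problem is undecidable if $n\ge3$, $|L|\ge2$ and
$L\not\subseteq\{1,2,3\}$. In every other case it is \pspace-complete.
\item With one occurrence of $\kn$ the problem is \pspace-complete. With two it
is undecidable for $4\le n\le\infty$. With three it is undecidable for $n=3$.
\end{itemize}
We do not settle the case of two occurrences with $n=3$.

The threshold for $n$ parallels the one in~\cite{gs}, which is the closest
earlier work besides~\cite{hoffmann}. There, however, a formula chooses a state
to name and later recognizes exactly that state. Here $\kn$ reports only that
\emph{some} recent state has been reached again.

\section{The bounded fragments of $\Bk$}

Following~\cite{hoffmann}, we write $\di$ for the remember-and-move operator
$\langle r\rangle$. Formulas are given by
\[
F ~:=~ \top ~\mid~ \kn ~\mid~ \neg F ~\mid~ F_1\wedge F_2 ~\mid~ \di F ,
\]
with the usual abbreviations $\bot$, $\vee$, $\ra$ and $\bx$. In~\cite{hoffmann},
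$\top$ stands for $\kn\vee\neg\kn$. We make it primitive so that it does not
count as a use of $\kn$. This makes no difference when only the memory is
restricted.

A \emph{walk} of length $\ell$ in a frame $\gM=\langle W,R\rangle$ is a sequence
$h=w_0\ldots w_\ell$ such that $w_iRw_{i+1}$ for all $i<\ell$. For a memory size
$n\in\{1,2,\ldots,\infty\}$, we evaluate formulas at walks. The Boolean clauses
are standard, and the others are:
\[
\begin{array}{lcl}
\gM,h\models_n\di\varphi & \text{iff} &
   \gM,ht\models_n\varphi \text{ for some $t$ with } w_\ell Rt,\\
\gM,h\models_n\kn & \text{iff} &
   w_\ell=w_i \text{ for some $i<\ell$ with } \ell-i\le n.
\end{array}
\]

\begin{definition}
A formula is \emph{$n$-satisfiable} if it holds under $\models_n$ at a walk of
length $0$ in some frame. It is \emph{finitely $n$-satisfiable} if the frame can
be chosen finite.
\end{definition}

For $n=\infty$ the memory is $\{w_0,\ldots,w_{\ell-1}\}$, and we get the
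satisfiability problem of~\cite{hoffmann}. As an example of forgetting,
$\di\di\di\kn$ is true on a directed triangle when $n\ge3$ and false when
$n\le2$.

The \emph{depth} of an occurrence of a subformula is the number of modalities
above it. An occurrence of depth $j$ is evaluated only at walks of length $j$.
An occurrence of $\kn$ at depth $0$ can therefore be replaced by $\bot$, and we
assume there are none. For a set $L$ of positive integers, an
\emph{$L$-formula} is one in which every occurrence of $\kn$ has its depth in
$L$. In decision problems about $L$-formulas, the input is assumed to be one.

As a first step, let us check that propositional symbols $p_1,\ldots,p_N$ can be
used at no cost. They are interpreted by a valuation, at the last state of the
walk. Encoding them by chains is a known
device~\cite{halpern,cr,hoffmann}; we need a version that does not use $\kn$.
Let $(\cdot)^*$ fix $\top$ and $\kn$, commute with $\neg$ and $\wedge$, and
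satisfy
\[
p_j^*=\di(\neg\mu\wedge\di^{j+1}\bx\bot),\qquad
(\di\varphi)^*=\di(\mu\wedge\varphi^*),\qquad\text{where }\mu\equiv\di\bx\bot .
\]
This translation takes polynomial time. It preserves the number and the depths
of the occurrences of $\kn$.

\begin{lemma}\label{lem:letters}
A formula $\varphi$ with propositional symbols is (finitely) $n$-satisfiable if,
and only if, $\varphi^*$ is.
\end{lemma}

\begin{proof}
The truth of $\mu$ and of $p_j^*$ depends only on the current state. Given a
frame for $\varphi^*$, make $p_j$ true where $p_j^*$ holds, and keep only the
edges whose target satisfies $\mu$. By induction on $\psi$, a walk of the new
model satisfies $\psi$ exactly when it satisfies $\psi^*$ in the given frame.

Conversely, take a model of $\varphi$ and add a chain
$b_{N+1}\ra\cdots\ra b_1\ra b_0$. Let every old state see $b_0$, and let it see
$b_{j+1}$ when it satisfies $p_j$. No old state sees $b_1$. So, among the
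successors of old states, $\mu$ holds exactly at the old ones. Moreover, $b_i$
satisfies $\di^{j+1}\bx\bot$ exactly when $i=j+1$. Hence $p_j^*$ agrees with $p_j$
on old states, and the same induction applies to walks of old states.
\end{proof}

From finitely many propositional symbols we obtain mutually exclusive formulas,
by conjoining each symbol with the negations of the others. We fix one such
family, whose members we call \emph{sorts}. We use a second family, over
different symbols, for tiles. Finally, we write
\[
\di_\sigma\varphi\equiv\di(\sigma\wedge\varphi),\qquad
\bx_\sigma\varphi\equiv\bx(\sigma\ra\varphi).
\]

\section{Undecidability with Three Remembered States}

Let $T$ be a finite set of tile types. It is undecidable whether $T$ tiles
$\Z^2$~\cite{berger}. It is also undecidable whether $T$ has a \emph{periodic}
tiling, that is, one invariant under $N\Z^2$ for some $N\ge1$~\cite{gk}.

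\begin{definition}
A formula \emph{$n$-encodes} $T$ if it is $n$-satisfiable exactly when $T$ tiles
$\Z^2$, and finitely $n$-satisfiable exactly when $T$ has a periodic tiling.
\end{definition}

A memory of three states is too short to walk around a square. We use the
familiar remedy of cutting squares into triangles. The \emph{directions} are
\[
\Delta=\{(1,0),\ (0,1),\ (-1,-1)\}.
\]
If $e$ and $f$ are distinct directions, then $-e-f$ is the third one. Each
element of $\Z_4^2$ is a sort, called a \emph{colour}, and $\grid$ is the
disjunction of the colours. We write $x\xrightarrow{e}y$ when $xRy$, the state
$x$ has some colour $a$, and $y$ has colour $a+e$.

A \emph{mesh} is a non-empty set $G$ of coloured states such that:
\begin{itemize}
\item[(M1)] for all $x\in G$ and $e\in\Delta$, there is $y\in G$ with
$x\xrightarrow{e}y$;
\item[(M2)] if $x,y,z\in G$ and $x\xrightarrow{e}y\xrightarrow{f}z$ with
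$e\ne f$, then $zRx$.
\end{itemize}
The edge given by (M2) has direction $-e-f$. Tile matching is expressed without
$\kn$, by the macro
\[
\Tile\equiv\bigvee_{a\in\Z_4^2,\ t\in T}\Big(a\wedge t\wedge
 \bx_{a+(1,0)}\bigvee H(t)\wedge\bx_{a+(0,1)}\bigvee V(t)\Big),
\]
where $H(t)$ and $V(t)$ are the sets of tiles that fit to the right of $t$ and
on top of $t$, respectively.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (x) at (0,0) {$x$};
\node (y) at (2.4,0) {$y$};
\node (ux) at (0,1.8) {$U(x)$};
\node (uy) at (2.4,1.8) {$U(y)$};
\draw[->] (x) -- (y);
\draw[->] (x) -- (ux);
\draw[->] (y) -- (uy);
\draw[->,dashed] (uy) -- (x);
\draw[->,dashed] (ux) -- (uy);
\end{tikzpicture}
\caption{Two uses of (M2) close a square}
\label{fig:square}
\end{figure}

\begin{lemma}\label{lem:mesh}
If all states of a mesh satisfy $\Tile$, then $T$ tiles $\Z^2$. If the mesh is
also finite, then $T$ has a periodic tiling.
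\end{lemma}

\begin{proof}
For each $x\in G$ choose $U(x)\in G$ with $x\xrightarrow{(0,1)}U(x)$. Suppose
$x\xrightarrow{(1,0)}y$ in $G$. Then (M2) applied to $x,y,U(y)$ gives
$U(y)\xrightarrow{(-1,-1)}x$. Applied to $U(y),x,U(x)$, it gives
$U(x)\xrightarrow{(1,0)}U(y)$ (Figure~\ref{fig:square}).

Choose $x_0\xrightarrow{(1,0)}x_1\xrightarrow{(1,0)}\cdots$ in $G$, and put at
$(i,j)$ the tile of $U^j(x_i)$. This tiles $\mathbb{N}^2$, so $T$ tiles $\Z^2$ by
compactness. If $G$ is finite, we can choose $(x_i)_i$ periodic by following a
cycle. The rows $(U^j(x_i))_i$ then take finitely many values, so two of them are
equal. Repeating the strip between them gives a periodic tiling.
\end{proof}

In the other direction, the \emph{lattice} of a tiling is $\Z^2$ with the edges
$x\ra x+e$ for $e\in\Delta$. Each point carries its tile, and its colour is its
residue modulo~$4$. For a periodic tiling we use $\Z_N^2$ instead, where $N$ is a
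period divisible by $4$. All lattice points satisfy $\Tile$. The models that we
build from tilings add finitely many states to the lattice, so they are finite
in the periodic case.

We now list the conjuncts of the encoding. They are evaluated at a spy
point~\cite{bs}, which has a new sort $s$. Each item stands for the conjunction
of its instances over all colours $a$ and all directions $e\ne f$.

The first two formulas put tiles on the coloured successors of the spy, and
close triangles:
\begin{enumerate}
\item $s\wedge\di\grid\wedge\bx_{\grid}\Tile$
\item $\bx_a\bx_{a+e}\bx_{a+e+f}\di_a\kn$
\end{enumerate}
The mesh can be grown forwards, by making the spy see new successors:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\bx_a\di_{a+e}(\di_s\kn\wedge\bx_s\di_{a+e}\kn)$
\end{enumerate}
It can also be grown backwards, by returning to the spy and asking it for a
predecessor:
\begin{enumerate}
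\setcounter{enumi}{3}
\item $\bx_a\di_s\kn$
\item $\bx_a\bx_s\di_{a-e}\di_a\kn$
\end{enumerate}
For each $\delta\ge1$ we assemble a formula $\Phi_\delta$ in which $\kn$ occurs
at just two depths, which differ by $\delta$:
\[
\begin{array}{ll}
\Phi_1\equiv(1)\wedge(2)\wedge(3) & \text{depths $3$ and $4$,}\\
\Phi_2\equiv(1)\wedge(2)\wedge(4)\wedge(5) & \text{depths $2$ and $4$,}\\
\Phi_\delta\equiv(1)\wedge\di_s\kn\wedge
   \bx_s^{\delta-3}\big((2)\wedge(5)\big)\wedge\bx_s^{\delta-1}(4)
   & \text{depths $1$ and $\delta+1$,}
\end{array}
\]
where the last line is for $\delta\ge3$.

\begin{lemma}\label{lem:three}
For $3\le n\le\infty$ and $\delta\ge1$, the formula $\Phi_\delta$ $n$-encodes $T$.
\end{lemma}

\begin{proof}
Given a tiling, add to its lattice a reflexive state $w$ of sort $s$, linked in
both directions to every lattice point. Then (1) and $\di_s\kn$ hold at $w$.
Formulas (2)--(5) hold at every walk ending in $w$, as witnessed by the
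following final segments:
\[
\begin{array}{ll@{\qquad}ll}
(2) & w,\ x,\ x+e,\ x+e+f,\ x & (3) & w,\ x,\ x+e,\ w,\ x+e\\
(4) & w,\ x,\ w & (5) & w,\ x,\ w,\ x-e,\ x.
\end{array}
\]
Each state at which $\kn$ is tested was visited at most three steps earlier.

Conversely, suppose $\Phi_\delta$ holds at a state $w$. Let $G$ be the set of
coloured successors of $w$. By (1), $G$ is non-empty and its states satisfy
$\Tile$. By Lemma~\ref{lem:mesh}, it suffices to show that $G$ is a mesh.

If $\delta\ge3$, then $\di_s\kn$ gives $wRw$, so each of (2), (4) and (5) holds
at a walk $w\ldots w$. In that case, read the initial $w$ of the walks below as
this walk. We will always evaluate $\di_\sigma\kn$ at a walk that visits only one
state of sort $\sigma$, so it yields an edge to that state.

For (M2), apply (2) along $wxyz$. For (M1), let $x\in G$ and $e\in\Delta$. If
$\delta=1$, formula (3) gives $y$ with $x\xrightarrow{e}y$ and $yRw$. Along
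$wxyw$ it then gives $wRy$, so $y\in G$. If $\delta\ge2$, formula (4) gives $xRw$.
Along $wxw$, formula (5) then gives a predecessor of $x$ in $G$ for each
direction. Since this holds throughout $G$, there are $y,z\in G$ with
$z\xrightarrow{f}y\xrightarrow{f'}x$, where $f$ and $f'$ are the two directions
other than $e$. By (M2), $x\xrightarrow{e}z$.
\end{proof}

\begin{theorem}\label{thm:depths}
Let $3\le n\le\infty$ and $1\le d_1<d_2$ with $d_2\ge4$. Then $n$-satisfiability
and finite $n$-satisfiability of $\{d_1,d_2\}$-formulas are undecidable.
\end{theorem}

\begin{proof}
Let $\delta=d_2-d_1$, and let $o$ be a sort not used so far. Starting from
$\Phi_\delta$, apply the operation $\psi\mapsto o\wedge\di\psi$ exactly
$d_2-\max(4,\delta+1)$ times. The result $\Psi$ is a $\{d_1,d_2\}$-formula.

In $\Phi_\delta$, every occurrence of $\kn$ is conjoined with a sort other than
$o$. So prefixing states of sort $o$ to a walk does not change the truth of
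$\Phi_\delta$. Hence a model of $\Psi$ contains a state satisfying $\Phi_\delta$.
Conversely, a model of $\Phi_\delta$ becomes a model of $\Psi$ when we add a
suitable finite chain of $o$-states leading to the spy. Thus $\Psi$ $n$-encodes
$T$, and Lemma~\ref{lem:letters} removes the propositional symbols.
\end{proof}

\section{Undecidability with Few Occurrences of $\kn$}

So far we have used a separate occurrence of $\kn$ for each kind of edge that we
wanted to force. We now let one occurrence serve several purposes. A formula
without $\kn$ will prescribe which sorts may follow which, and this will determine
the remembered state that a test has to return to.

A \emph{pattern} $P$ assigns to each of its sorts $\sigma$ a set $P(\sigma)$ of
its sorts. We impose it by the following formula, in which $\kn$ does not occur:
\[
\Pat(P)\equiv s\wedge\bigwedge_{j=0}^{9}\bx^j\Big((\grid\ra\Tile)\wedge
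 \bigwedge_\sigma\Big(\sigma\ra
 \Big(\bx\bigvee P(\sigma)\Big)\wedge\bigwedge_{\tau\in P(\sigma)}\di\tau\Big)\Big).
\]
If $\Pat(P)$ holds at $w$, then every state within nine steps of $w$ has some
sort $\sigma$ of $P$, all its successors have sorts, and these are exactly the
members of $P(\sigma)$.

The \emph{$P$-model} of a tiling consists of its lattice, together with one state
for each sort of $P$ that is not a colour. We name these states after their
sorts. We add every edge allowed by $P$ that has at least one end outside the
lattice.

The \emph{parity} $\bar a\in\Z_2^2$ of a colour $a$ is its residue modulo $2$.
For a coloured state $x$, we write $\bar x$ for the parity of its colour. For
distinct directions $e$ and $f$, adding $e$ or $e+f$ changes the parity, and
adding $2e$ does not.

\subsection*{Two occurrences}

Besides the spy sort and the colours, we use the following sorts, where
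$i\in\Z_2^2$:
\begin{itemize}
\item \emph{gates} $g_i$, through which the spy reaches the states of parity $i$;
\item \emph{markers} $m_i$, which record a parity in the memory when they are
visited, somewhat as the switch states of~\cite{hoffmann} record a grid state;
\item \emph{delays} $q_1$ and $q_2$, which let a walk spend three extra steps at
a gate.
\end{itemize}
The pattern $P_2$ is:
\[
\begin{array}{c|l}
\sigma & P_2(\sigma)\\ \hline
s   & \text{all gates}\\
g_i & q_1,\ \text{the colours of parity $i$},\ \text{the markers $m_j$ with $j\ne i$}\\
q_1 & q_2\\
q_2 & \text{all gates}\\
m_i & \text{the colours of parity $i$}\\
\text{colour }a & s,\ m_{\bar a},\ \text{the colours $a+e$ with $e\in\Delta$}
\end{array}
\]
Let $\marker$ be the disjunction of the $m_i$. The only conjuncts with $\kn$ are:
\begin{enumerate}
\setcounter{enumi}{5}
\item $\bx\bx\bx\di\kn$
\item $\bx^5\bx_{\marker}\bx\bx\bx_{\neg s}\di_{\neg s}\kn$
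\end{enumerate}
Formula (7) is the one that closes triangles. After two grid steps in the same
direction, the parity is restored and the test can return to the marker. After
two steps in different directions, it has to return to the first grid state.

\begin{lemma}\label{lem:two}
For $4\le n\le\infty$, the formula $\Pat(P_2)\wedge(6)\wedge(7)$ $n$-encodes $T$.
\end{lemma}

\begin{proof}
The $P_2$-model of a tiling satisfies $\Pat(P_2)$ at $s$. For (6), consider a walk
of length three from $s$. If it ends in a lattice point, that point sees $s$.
Otherwise it is $s\,g_i\,q_1q_2$, $s\,g_i\,x\,s$ or $s\,g_i\,x\,m_i$, with $x$ a
lattice point. Its last state then sees $g_i$, $g_i$ or $x$, respectively.

For (7), consider a walk ending in $m_i\,x\,y\,z$ with $z\ne s$. Then $x$ is a
lattice point of parity $i$. We show that $z$ sees one of these four states other
than $s$.
\begin{itemize}
\item If $y=s$, then $z$ is a gate $g_j$. It sees $x$ if $j=i$, and $m_i$
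otherwise.
\item If $y=m_i$, then $z$ has parity $i$ and sees $m_i$.
\item If $y=x+e$, there are three possibilities. The state $z=m_{\bar y}$ sees
$y$. The state $z=x+2e$ sees $m_i$. A state $z=x+e+f$ with $f\ne e$ sees $x$.
\end{itemize}
A memory of four states suffices in all cases.

Conversely, suppose the formula holds at $w$. Let $G$ be the set of coloured
states reachable from $w$ by a walk of length two. It is non-empty and its states
satisfy $\Tile$. By Lemma~\ref{lem:mesh}, it suffices to show that $G$ is a mesh.
Modulo $4$, neither $0$ nor the negative of a direction equals a direction or
twice a direction. The pattern therefore gives, for the states considered below:
\begin{equation}\tag{$\dagger$}
\text{if $x\xrightarrow{e}y$, then $y$ sees neither $x$ nor itself.}
\end{equation}

Fix $x\in G$, a gate $g$ with $wRgRx$, and any $y$ with $x\xrightarrow{e}y$. Choose
$u_1$ and $u_2$ of sorts $q_1$ and $q_2$ with $gRu_1Ru_2$. Choose a successor $m$
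of $x$ of sort $m_{\bar x}$. We apply (6) along
\[
w\,g\,u_1u_2,\qquad w\,g\,x\,m,\qquad w\,g\,x\,y .
\]
On each of these walks, the pattern and ($\dagger$) leave only one state that the
last state may see. We obtain $u_2Rg$, $mRx$ and $yRw$. Hence
\[
h=w\,g\,u_1u_2\,g\,x\,m\,x\,y
\]
is a walk of length eight whose sixth step reaches a marker. By (7), every
successor $z$ of $y$ that is not of sort $s$ sees a state of $hz$ that is not of
sort $s$.

First, let $y\xrightarrow{f}z$ with $f\ne e$. Since $\bar z\ne\bar x$, the state
$z$ does not see $m$. It sees no gate and no delay, and by ($\dagger$) it sees
neither $y$ nor itself. So $zRx$, which proves (M2).

Next, let $m'$ be a successor of $y$ of sort $m_{\bar y}$. It sees only coloured
states of parity $\bar y$. As $\bar x\ne\bar y$, we get $m'Ry$. Now choose a
successor $g'$ of $w$ of sort $g_{\bar y}$. Then
\[
w\,g\,x\,y\,m'\,y\,m'\,y\,w\,g'
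\]
is a walk of length nine whose sixth step reaches a marker. By (7), $g'$ sees one
of its states. The pattern allows only $y$, because the walk contains no delay,
its only marker has sort $m_{\bar y}$, and $\bar x\ne\bar y$. So $y\in G$. The
pattern provides such a $y$ for every $e$, which proves (M1).
\end{proof}

\subsection*{Three occurrences and three remembered states}

When $n=3$, the marker is forgotten one step too early. Instead, we close
straight walks by additional symmetric edges, and we use a third occurrence of
$\kn$ to exempt these edges from the triangle condition. We need no gates and only
one delay $q$. The pattern $P_3$ is:
\[
\begin{array}{c|l}
\sigma & P_3(\sigma)\\ \hline
s,\ q & \text{all colours}\\
m_i & s,\ q,\ \text{the markers $m_j$ with $j\ne i$},\
      \text{the colours of parity other than $i$}\\
\text{colour }a & s,\ q,\ \text{all markers},\
      \text{the colours $a+e$ and $a+2e$ with $e\in\Delta$}
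\end{array}
\]
The conjuncts with $\kn$ are:
\begin{enumerate}
\setcounter{enumi}{7}
\item $\bx\bx\di\kn$
\item $\bx^3\bx_{\grid}(\di_{\grid}\kn\vee\bx\di\kn)$
\end{enumerate}

\begin{lemma}\label{lem:threeocc}
The formula $\Pat(P_3)\wedge(8)\wedge(9)$ $3$-encodes $T$.
\end{lemma}

\begin{proof}
Take the $P_3$-model of a tiling, and add the edges $x\ra x\pm2e$ between lattice
points. Since $-2e=2e$ modulo $4$, the formula $\Pat(P_3)$ holds at $s$. On a walk
$s\,x\,y$, the state $y$ sees $x$ if $y\in\{s,q\}$, and it sees $s$ otherwise. This
gives (8).

For (9), consider a walk ending in $u\,y$, where $y$ is a lattice point. If
$u=y\pm2e$, then $y$ sees $u$ and the first disjunct holds. Otherwise $u=y-e$ for
some $e\in\Delta$, or $u$ is one of $s$, $q$ and $m_j$ with $j\ne\bar y$. Let $z$ be
a successor of $y$. It sees $y$, unless $z=m_{\bar y}$ or $z=y+f$ with
$f\in\Delta$. In these two cases it sees $u$. For $m_{\bar y}$ this is read off the
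pattern. The point $y+f$ sees all states outside the lattice, and it sees $y-e$
because $-e-f$ is either $-2e$ or a direction. So the second disjunct holds.

Conversely, suppose the formula holds at $w$, and let $G$ be the set of
successors of $w$. Again it suffices to show that $G$ is a mesh, and ($\dagger$)
still holds. Let $x\in G$ and $x\xrightarrow{e}y$. Choose a successor $u$ of $x$ of
sort $q$. Formula (8) along $wxu$ and $wxy$ gives $uRx$ and $yRw$.

At the walk $w\,x\,u\,x\,y$, the first disjunct of (9) fails by ($\dagger$). Since
$n=3$, the second says that every successor $z$ of $y$ sees one of $x$, $y$ and
$z$. If $y\xrightarrow{f}z$, then ($\dagger$) leaves only $zRx$. This proves (M2).

Now take for $z$ a successor $m$ of $y$ of sort $m_{\bar x}$. It can see neither
$x$ nor itself, so $mRy$. At the walk $w\,x\,y\,m\,y$, the first disjunct of (9)
fails again. Taking the step to $w$, we find that $w$ sees one of $m$, $y$ and $w$.
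Only $y$ is coloured, so $y\in G$. This proves (M1).
\end{proof}

Lemmas~\ref{lem:letters}, \ref{lem:two} and~\ref{lem:threeocc} together give:

\begin{theorem}\label{thm:occ}
For $4\le n\le\infty$, $n$-satisfiability and finite $n$-satisfiability are
undecidable for formulas with two occurrences of $\kn$. For $n=3$, they are
undecidable for formulas with three occurrences.
\end{theorem}

\section{The Decidable Fragments}

In this section $\varphi$ is an $L$-formula without propositional symbols, and we
fix one of three cases:
\begin{itemize}
\item[(A)] $n\le2$ and $L$ is the set of all positive integers;
\item[(B)] $n\ge3$ and $L=\{1,2,3\}$;
\item[(C)] $n\ge3$ and $L=\{d\}$ for some $d$.
\end{itemize}
As Gor\'in and Schr\"oder do for their decidable fragment~\cite{gs}, we look for
models that are trees apart from some edges pointing back.

Consider a tree with root $\rho$ at level $0$, and let $v$ be a node at level $j$.
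If $j+1\in L$, let $\Up(v)$ consist of the last $n$ nodes of the branch
$\rho\ldots v$, or of all of them if there are fewer. Otherwise let $\Up(v)$ be
empty. A \emph{quasi-tree} is a frame made of the parent-to-child edges of a tree
and some \emph{back edges} $v\ra t$ with $t\in\Up(v)$.

A walk is \emph{rooted} if it starts at $\rho$. A rooted walk of length $\ell$ ends
at level at most $\ell$. In case (C), back edges start only at level $d-1$, so every
rooted walk of length less than $d$ is a branch.

\begin{lemma}\label{lem:unravel}
If $\varphi$ is $n$-satisfiable, then it holds at the root of a quasi-tree.
\end{lemma}

\begin{proof}
Suppose $\gM,w\models_n\varphi$. We build a quasi-tree and a map $\pi$ into $\gM$
level by level, starting from $\pi(\rho)=w$. Given a node $v$, add a back edge to
each $t\in\Up(v)$ with $\pi(v)R\pi(t)$. For each successor $x$ of $\pi(v)$ outside
$\pi(\Up(v))$, add one child of $v$ with image $x$.

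Then $\pi$ maps the successors of $v$ onto those of $\pi(v)$. By induction on the
occurrences of subformulas of $\varphi$, it remains to check one thing: $\kn$ has
the same value at a rooted walk $v_0\ldots v_\ell$ with $\ell\in L$ and at its
image. If $\kn$ holds at the walk, it clearly holds at the image. For the
converse, suppose $\pi(v_\ell)=\pi(v_i)$ with $0<\ell-i\le n$, and put
$v=v_{\ell-1}$.

In case (C), the walk $v_0\ldots v_{\ell-1}$ is a branch, so the remembered nodes
are exactly those of $\Up(v)$. Since $\pi(v_\ell)\in\pi(\Up(v))$, the node $v_\ell$
is not a child of $v$. So it belongs to $\Up(v)$, and $\kn$ holds.

In cases (A) and (B), let $X$ consist of $\Up(v)$ and the children of $v$. If
$t,t'\in X$ and $t$ is a proper ancestor of $t'$, then $t$ belongs to $\Up$ of the
parent of $t'$, so $\pi(t)\ne\pi(t')$. Distinct children also have distinct images.
Hence $\pi$ is injective on $X$. As $v_\ell\in X$, it suffices to show $v_i\in X$.

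This is clear if $i=\ell-1$. In case (A), the other possibility is $n=2$ and
$i=\ell-2$. Then $v_i$ sees $v$, so it is $v$, its parent or one of its children.
In case (B), $\Up(v)$ is the whole branch to $v$, so we are done if $v_i=\rho$.
What remains is $\ell=3$ and $i=1$, with $v_1$ at level $1$. Then $v$ is $v_1$, a
child of $v_1$, or $\rho$, and each time $v_1\in X$.
\end{proof}

On a quasi-tree, the last edge of a walk tells us all we need about the memory.
Add a dummy edge $(*,\rho)$, which counts as the last edge of the rooted walk of
length $0$. For an edge $(u,v)$, put
\[
K(u,v)=\begin{cases}
\{v\} & \text{in case (A) with } n=1,\\
\{u,v\} & \text{in case (A) with } n=2,\\
\{\rho,u,v\} & \text{in case (B)},\\
\Up(v) & \text{in case (C)}.
\end{cases}
\]
Let $h$ be a rooted walk with last edge $(u,v)$, and let $ht$ be a walk whose
length is in $L$. Then $\kn$ holds at $ht$ exactly when $t\in K(u,v)$. Note also
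that $K(u,v)$ contains no child of $v$ except possibly $u$.

Let $D$ be the set of subformulas of $\varphi$ of the form $\di\psi$. For
$Y\subseteq D$ and a truth value $\beta$, let $\psi[Y,\beta]$ be the Boolean value
of $\psi$ when its outermost diamonds are read from $Y$ and the remaining
occurrences of $\kn$ have value $\beta$. A \emph{labelling} assigns to each edge,
including the dummy one, a set $\lambda(u,v)\subseteq D$ such that for all
$\di\psi\in D$:
\begin{equation}\tag{$*$}
\di\psi\in\lambda(u,v)\quad\text{iff}\quad
\psi[\lambda(v,t),\,t\in K(u,v)]\text{ is true for some successor $t$ of $v$.}
\end{equation}
By recursion on formulas, every quasi-tree has exactly one labelling.

If $\di\psi$ occurs in $\varphi$ at depth $j$, then it holds at a rooted walk of
length $j$ exactly when it belongs to the label of the last edge. This follows by
induction: the outermost diamonds of $\psi$ occur at depth $j+1$, and if $\kn$
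occurs in $\psi$ outside them, then $j+1\in L$. In particular, $\varphi$ holds at
$\rho$ exactly when $\varphi[\lambda(*,\rho),\mathrm{false}]$ is true.

\begin{lemma}\label{lem:small}
If $\varphi$ is $n$-satisfiable, then it holds at the root of a quasi-tree of
height at most $|\varphi|$ in which each node has at most $2|\varphi|$ children.
\end{lemma}

\begin{proof}
Take the quasi-tree of Lemma~\ref{lem:unravel} and its labelling. Keep the root.
For each kept node $v$ and each $\di\psi\in D$, keep two children $t$ for which
$\psi[\lambda(v,t),\mathrm{false}]$ is true, or all such children if there are
fewer than two. Delete the other nodes.

We claim that the restriction of $\lambda$ still satisfies ($*$). No new witness
appears. Suppose that a witness $t$ for $\di\psi$ at a kept edge $(u,v)$ was
deleted. Then $t$ is a child of $v$ different from $u$. So $t\notin K(u,v)$, and
$\psi[\lambda(v,t),\mathrm{false}]$ is true. Two children with this property were
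therefore kept. One of them differs from $u$, and it is a witness.

Hence $\varphi$ still holds at $\rho$. Finally, delete the nodes beyond level
$|\varphi|$, which the evaluation of $\varphi$ never reaches.
\end{proof}

\begin{theorem}\label{thm:pspace}
In cases (A), (B) and (C), $n$-satisfiability of $L$-formulas coincides with
finite $n$-satisfiability and is in \pspace. In case (C), this holds even if $d$ is
part of the input.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:small}. For the second, we guess a
quasi-tree within the bounds of that lemma, together with its labelling, in
depth-first order.

First guess $\lambda(*,\rho)$ and check $\varphi[\lambda(*,\rho),\mathrm{false}]$.
On entering a node $v$, guess its children, its back edges and the labels of all
its outgoing edges. Keep this information until the subtree of $v$ is finished.
Check ($*$) for the edge by which $v$ was entered and for each back edge leaving
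$v$. Then visit the children in turn.

Every edge is checked. Each check involves only the edge itself and the outgoing
edges of a node on the current branch, and these are stored. The branch has at
most $|\varphi|+1$ nodes, each with $O(|\varphi|)$ outgoing edges. So the procedure
uses polynomial space, and we conclude by Savitch's theorem that nondeterministic
and deterministic polynomial space coincide~\cite{savitch}.
\end{proof}

We can now put the two sides together.

\begin{theorem}\label{thm:main}
Let $n\in\{1,2,\ldots,\infty\}$, and consider formulas without propositional
symbols, with $\top$ primitive. The following hold both for $n$-satisfiability and
for finite $n$-satisfiability.
\begin{itemize}
\item[(a)] Let $L$ be a set of positive integers. For $L$-formulas, the problem is
undecidable if $n\ge3$, $|L|\ge2$ and $L\not\subseteq\{1,2,3\}$. Otherwise it is
\pspace-complete.
\item[(b)] Let $c\ge0$ with $(n,c)\ne(3,2)$. For formulas with at most $c$
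occurrences of $\kn$, the problem is undecidable if $n\ge3$ and $c\ge2$. Otherwise
it is \pspace-complete.
\end{itemize}
\end{theorem}

\begin{proof}
If $|L|\ge2$ and $L\not\subseteq\{1,2,3\}$, then $L$ contains some $d_1<d_2$ with
$d_2\ge4$. So Theorems~\ref{thm:depths} and~\ref{thm:occ} give the undecidable
cases. Theorem~\ref{thm:pspace} gives all upper bounds, since a formula with at most
one occurrence of $\kn$ is a $\{d\}$-formula for some $d$. For the lower bounds,
satisfiability in the basic modal logic is \pspace-hard~\cite{ladner}, and
Lemma~\ref{lem:letters} reduces it to formulas with neither propositional symbols
nor $\kn$ (see also~\cite{cr}).
\end{proof}

\section{Closing Remarks}

The two directions discussed in~\cite{hoffmann}, weakening the language and
bounding the number of stored states, can be followed at the same time. Three
automatically remembered states suffice for undecidability without propositional
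symbols, and two do not. In the original logic, undecidability begins at exactly
two occurrences of $\kn$. If we bound the depth of $\kn$ instead of the number of
its occurrences, it begins at exactly depth four.

Lemmas~\ref{lem:three} and~\ref{lem:two} use little about how the memory forgets.
To extract a tiling, they assume only that a known state was visited before. To
build a model, they assume only that the states of the last three steps, or four
steps respectively, are known. They therefore also apply when the memory holds the
last $n$ \emph{distinct} visited states, for $n\ge3$ and $n\ge4$ respectively.

One case of Theorem~\ref{thm:main}(b) remains open: two occurrences of $\kn$ with a
memory of exactly three states. To tell straight walks from turning ones, our
encodings spend either a fourth remembered state or a third occurrence. We do not
know whether both can be avoided.

\end{document}
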